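# Subsampled Optimization: A Short Proof of the Statistical Guarantees and the Mean Squared Error Approximation

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Subsampled optimization replaces the minimizer of a large empirical risk by the minimizer over a weighted random subsample of size $n$. Zhu and Jiang (2018) showed that this approximation has bias $O(n^{-1})$ and is asymptotically normal. They also showed that its mean squared error (MSE) equals a sandwich matrix up to $O(n^{-3/2})$, and can be estimated with a bias of that order. We give a short proof of all these results under the same assumptions. It rests on one deterministic inequality that holds for every subsample, even when the Hessian is singular or the solution lies on the boundary. The usual division into good and bad subsamples then disappears from the analysis of the solution. The same proof shows that the MSE estimator is accurate in mean absolute error, which justifies the associated confidence region.

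## 1 Introduction

When a dataset is too large for its empirical risk to be minimized cheaply, one can draw $n$ of its $N$ points, weight them by their inverse sampling probabilities, and solve the smaller problem. The resulting solution $\hat\theta_n$ differs from the exact solution $\hat\theta_N$ by a random error $\Delta=\hat\theta_n-\hat\theta_N$. Zhu and Jiang (2018) describe this error in three main theorems, on its asymptotic properties, the approximation of its MSE, and the estimation of its MSE.

The difficulty is that only the full risk is assumed strongly convex. The subsampled risk may be nearly flat, and a statement about expectations must account for the subsamples on which this happens. The established approach defines an event on which the subsampled risk has enough curvature, expands the solution on that event, and estimates the contribution of the complement to each moment. In Zhu and Jiang (2018) this involves two events and ten lemmas.

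In this paper we prove the three theorems from two short lemmas. Let $g$ be the subsampled gradient at $\hat\theta_N$, let $v$ be the subsampled gradient at $\hat\theta_n$, and let $\Sigma$ be the full Hessian at $\hat\theta_N$. We collect the deviations of three sample means into one number $W$. The first lemma shows that, for every subsample,

$$\mu\|\Delta\|^2+\rho\|v\|\le (1+R)\,W\|\Delta\|, \tag{1}$$

where $\mu,\rho,R$ are positive constants. The first term on the left controls the error, and the second controls the effect of the boundary. From (1) we read off

$$\|\Delta\|\le CW,\qquad \|\Delta+\Sigma^{-1}g\|\le CW^2 .$$

The second lemma is the textbook moment bound for a sample mean, which gives $\mathrm EW^4=O(n^{-2})$. The bias is then at most $C\,\mathrm EW^2$, and the remainder in the MSE is at most $C\,\mathrm EW^3$. Beyond elementary calculus and probability, we use only the central limit theorem.

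**Related work.** The closest earlier argument, apart from that of Zhu and Jiang (2018), is due to Zhang, Duchi and Wainwright (2013). They bound the bias and MSE of empirical risk minimizers by the good-event method under eighth moment conditions. They also track the dependence on the dimension, which we do not attempt.

Our ingredients have several precedents. Hjort and Pollard (1993) use convexity to turn local information about an objective into information about its minimizer. They obtain limit distributions, as do Brunel (2025) under constraints and Wang, Zou and Wang (2022) for subsampling; such limits do not by themselves control moments. Kuchibhotla (2018) develops the approach of proving a deterministic expansion first and introducing probability afterwards. His basic inequalities come from a fixed point theorem and require a small gradient, so in our setting the remaining subsamples would need a separate argument. Milz (2021) derives an error bound for every sample from the optimality conditions, assuming that each individual loss is strongly convex. Testing an optimality condition against an interior ball is a standard device for monotone operators; see, for example, Cépa (1998).

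Our contribution is to combine these ideas into (1), which needs neither a smallness condition nor strong convexity of the subsampled risk. No result from the papers above is used in the proofs.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the spectral norm. For $d\times d$ matrices, $\|A\|_2\le\|A\|\le\sqrt d\,\|A\|_2$, so our matrix bounds also hold entrywise. The semidefinite order is $\succeq$, the closed ball with center $\theta$ and radius $r$ is $B(\theta,r)$, and $s_+=\max(s,0)$. The data are fixed, and $\mathrm E$ and $\Pr$ refer to the sampling. The constant $C$ may change from line to line. Proofs of the theorems are in Appendices A–C, and the two lemmas are in Appendix D.

## 2 Problem set-up and assumptions

We recall the setting of Zhu and Jiang (2018), giving names to the constants in their assumptions.

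### 2.1 Background

The data are $x_i$, $i\in U=\{1,\dots,N\}$. Each loss $f(\cdot;x_i)$ is convex and twice differentiable on $\Theta\subset\mathbb R^d$. The full risk and the exact solution are

$$F_U(\theta)=\frac1N\sum_{i\in U}f(\theta;x_i),\qquad \hat\theta_N=\arg\min_{\theta\in\Theta}F_U(\theta).$$

**Assumption A (Parameters):** The set $\Theta$ is compact and convex, and $\hat\theta_N$ is an interior point. We fix $\rho,R>0$ with $B(\hat\theta_N,\rho)\subset\Theta\subset B(\hat\theta_N,R)$.

**Assumption B (Convexity):** There is $\lambda>0$ with $\nabla^2F_U(\theta)\succeq\lambda I$ on $\Theta$.

**Assumption C (Smoothness):** For $i\in U$ and $\theta,\theta'\in\Theta$, both $\|\nabla f(\theta;x_i)-\nabla f(\theta';x_i)\|$ and $\|\nabla^2 f(\theta;x_i)-\nabla^2 f(\theta';x_i)\|_2$ are at most $L(x_i)\|\theta-\theta'\|$.

Since $\hat\theta_N$ is interior, $\nabla F_U(\hat\theta_N)=0$.

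### 2.2 Subsampled optimization

The subsample $S=(i_1,\dots,i_n)$ consists of independent draws from $U$ with probabilities $\pi_i>0$. The subsampled risk is

$$F_S(\theta)=\frac1n\sum_{j=1}^n f_j(\theta),\qquad f_j(\theta)=\frac{f(\theta;x_{i_j})}{N\pi_{i_j}} .$$

The functions $f_j$ are convex and i.i.d., with mean $F_U$. We let $\hat\theta_n$ be any minimizer of $F_S$ over $\Theta$.

**Remark 1.** Zhu and Jiang define $\hat\theta_n$ as a root of $\nabla F_S$, and their proofs take it to lie in $\Theta$. By convexity such a root minimizes $F_S$ over $\Theta$, so our definition includes theirs. Ours also applies to subsamples for which $\Theta$ contains no root.

**Assumption D (Sampling-based Moments):** There is $M>0$ such that

$$\frac1{N^4}\sum_{i\in U}\frac{z_i^4}{\pi_i^3}\le M^4$$

for each of the choices $z_i=\|\nabla f(\hat\theta_N;x_i)\|$, $z_i=\|\nabla^2 f(\hat\theta_N;x_i)\|_2$ and $z_i=L(x_i)$.

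The left side equals $\mathrm E\,(z_{i_1}/(N\pi_{i_1}))^4$. The second moment conditions also listed by Zhu and Jiang follow from it by Jensen's inequality.

All constants below, including those in $O(\cdot)$, depend only on $d,\lambda,\rho,R,M$ and on the number $c$ of Section 3.3. The data and the sampling probabilities may therefore vary with $n$. If $\hat\theta_n$ is always a root, as in the original formulation, the constants do not depend on $\rho$.

## 3 Our results

Theorems 1–3 correspond, in order, to the three theorems of Zhu and Jiang (2018).

### 3.1 Asymptotic properties

Put

$$\Sigma=\nabla^2F_U(\hat\theta_N),\qquad \Omega=\frac1{N^2}\sum_{i\in U}\frac1{\pi_i}\nabla f(\hat\theta_N;x_i)\nabla f(\hat\theta_N;x_i)^\top,\qquad V=\Sigma^{-1}\Omega\Sigma^{-1}.$$

Let $\mathrm{AMSE}(\hat\theta_n)=V/n$, and let $\tau$ be the smallest eigenvalue of $V$.

**Theorem 1.** *Under Assumptions A–D, for every $n\ge1$,*

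$$\|\mathrm E\hat\theta_n-\hat\theta_N\|\le Cn^{-1},\qquad \mathrm E\|\hat\theta_n-\hat\theta_N\|^2\le Cn^{-1}. \tag{2}$$

*For given data and sampling probabilities with $V$ invertible, as $n\to\infty$,*

$$\mathrm{AMSE}(\hat\theta_n)^{-1/2}(\hat\theta_n-\hat\theta_N)\to N(0,I)\quad\text{in distribution}. \tag{3}$$

*More generally, (3) holds when the data and probabilities vary with $n$, provided that $d,\lambda,\rho,R,M$ stay fixed and $n\tau^2\to\infty$.*

Invertibility of $V$ is implicit in the original statement, since (3) is otherwise undefined. For given data and probabilities it makes $n\tau^2\to\infty$ automatic. For varying data this condition cannot be dropped (Example 2).

### 3.2 Mean squared error approximation

The MSE matrix is $\mathrm{MSE}(\hat\theta_n)=\mathrm E(\hat\theta_n-\hat\theta_N)(\hat\theta_n-\hat\theta_N)^\top$.

**Theorem 2.** *Under Assumptions A–D, for every $n\ge1$,*

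$$\|\mathrm{MSE}(\hat\theta_n)-\mathrm{AMSE}(\hat\theta_n)\|_2\le Cn^{-3/2}. \tag{4}$$

The exponent $3/2$ is the best possible (Example 1). The proofs of Theorems 1 and 2 use Assumption B only at the point $\hat\theta_N$.

### 3.3 Mean squared error estimation

The plug-in estimator of the MSE is

$$\mathrm{mse}(\hat\theta_n)=\frac1n\hat\Sigma^{-1}\hat\Omega\hat\Sigma^{-1},\qquad \hat\Sigma=\nabla^2F_S(\hat\theta_n),\qquad \hat\Omega=\frac1n\sum_{j=1}^n\nabla f_j(\hat\theta_n)\nabla f_j(\hat\theta_n)^\top .$$

Because $\hat\Sigma$ can be singular, the original theorem is conditional on the event

$$\mathcal E_F=\Big\{\sup_{\theta\in\Theta}\|\nabla^2F_S(\theta)-\nabla^2F_U(\theta)\|_2\le c\lambda\Big\},$$

where $0<c<1$ is fixed. On this event $\hat\Sigma\succeq(1-c)\lambda I$.

**Theorem 3.** *Under Assumptions A–D, $\Pr(\mathcal E_F^c)\le Cn^{-2}$, and as $n\to\infty$,*

$$\mathrm E\big[\|\mathrm{mse}(\hat\theta_n)-\mathrm{MSE}(\hat\theta_n)\|_2\,\big|\,\mathcal E_F\big]=O(n^{-3/2}). \tag{5}$$

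*In particular, $\mathrm E[\mathrm{mse}(\hat\theta_n)\mid\mathcal E_F]=\mathrm{MSE}(\hat\theta_n)+O(n^{-3/2})$.*

The last assertion is the result of Zhu and Jiang. Eqn. (5) is stronger because the norm is inside the expectation.

## 4 A consequence: confidence region on $\hat\theta_N$

Zhu and Jiang propose the region

$$\mathcal I=\big\{\theta:(\hat\theta_n-\theta)^\top\mathrm{mse}(\hat\theta_n)^{-1}(\hat\theta_n-\theta)\le\chi^2_d(q)\big\},$$

where $\chi_d^2(q)$ is the $q$-quantile of $\chi^2_d$. We take $\mathcal I$ to be empty if $\mathrm{mse}(\hat\theta_n)$ is undefined or singular. A small bias of the MSE estimator does not by itself guarantee correct coverage, but Eqn. (5) does.

**Corollary 1.** *Under either set of conditions given for (3), $\Pr(\hat\theta_N\in\mathcal I)\to q$.*

*Proof.* Let $J=nV^{-1/2}\,\mathrm{mse}(\hat\theta_n)V^{-1/2}$. By Theorems 2 and 3, $\mathrm E[\|J-I\|_2\mid\mathcal E_F]=O((n\tau^2)^{-1/2})$ and $\Pr(\mathcal E_F)\to1$. Hence $J\to I$ in probability. At $\theta=\hat\theta_N$ the quadratic form defining $\mathcal I$ equals $Z^\top J^{-1}Z$, where $Z$ is the left side of (3). By Slutsky's lemma it converges in distribution to $\chi_d^2$. ∎

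## 5 Two examples

In both examples $d=1$, $\Theta=[-1,1]$, $N=2n$, the sampling is uniform, and $\hat\theta_N=0$.

**Example 1 (the rate in Theorem 2).** Let $f(\theta;x)=\theta^2/2+|\theta|^3/3-x\theta$, with half of the $x_i$ equal to $1$ and half equal to $-1$. The assumptions hold with $\lambda=1$ and $M=3$, and $V=1$. If $\bar x$ is the subsample mean, then $\hat\theta_n(1+|\hat\theta_n|)=\bar x$. Thus $|\hat\theta_n|\ge|\bar x|/2$ and $\bar x^2-\hat\theta_n^2\ge2|\hat\theta_n|^3\ge|\bar x|^3/4$. Since $\mathrm E\bar x^2=1/n$,

$$\mathrm{AMSE}(\hat\theta_n)-\mathrm{MSE}(\hat\theta_n)\ge\tfrac14\mathrm E|\bar x|^3\ge\tfrac14n^{-3/2}.$$

**Example 2 (normality for varying data).** Let $f(\theta;x)=(\theta-x)^2/2$, with $x_1=s$, $x_2=-s$ and all other $x_i=0$, where $1\le s\le n^{1/4}$. The assumptions hold with $\lambda=M=1$, and $\tau=s^2/n>0$. With probability $(1-1/n)^n\to e^{-1}$ the subsample misses both nonzero points, and then $\hat\theta_n=0$. So (3) fails. For $s=1$ the solution is always a root of $\nabla F_S$. For $s=n^{1/4}$ we have $n\tau^2=1$, so a positive lower bound on $n\tau^2$ is not enough.

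## 6 Summary and remark

The guarantees for subsampled optimization follow from inequality (1) and the moments of sample means. An exceptional event enters only in Theorem 3, whose statement requires one.

Lemma 1 does not use the independence of the draws. The bounds (2) therefore hold for any sampling design with $\mathrm Eg=0$ and $\mathrm EW^4=O(n^{-2})$. So does (4), with $\Sigma^{-1}\mathrm E(gg^\top)\Sigma^{-1}$ as the leading term. Nonsmooth losses are not covered by the argument.

## Appendix A. Proving Theorem 1

Write $a_j=\nabla f_j(\hat\theta_N)$ and $L_j=L(x_{i_j})/(N\pi_{i_j})$, and let $g$ and $\bar L$ be their averages over $j$. Then $\mathrm Ea_j=0$, $\mathrm Ea_ja_j^\top=\Omega$ and $\ell:=\mathrm EL_j=N^{-1}\sum_iL(x_i)\le M$. Define

$$W=\|g\|+\|\nabla^2F_S(\hat\theta_N)-\Sigma\|_2+R\,|\bar L-\ell| .$$

Each term measures the deviation of an i.i.d. average from its mean. Assumption D and Lemma 2 give $\mathrm EW^4\le Cn^{-2}$, and hence

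$$\mathrm EW^p\le Cn^{-p/2},\qquad 1\le p\le4. \tag{A.1}$$

Decompose the error as $\Delta=\xi+r$, where $\xi=-\Sigma^{-1}g$. Then $\mathrm E\xi=0$ and $\mathrm E\xi\xi^\top=V/n$. By Lemma 1 and $\|\xi\|\le W/\lambda$, every subsample satisfies

$$\|\Delta\|\le CW,\qquad\|\xi\|\le CW,\qquad\|r\|\le CW^2. \tag{A.2}$$

So both $\|\mathrm E\Delta\|=\|\mathrm Er\|$ and $\mathrm E\|\Delta\|^2$ are at most $C\,\mathrm EW^2\le C/n$. This proves (2).

For (3) it suffices to treat the general case $n\tau^2\to\infty$. We use Lyapunov's central limit theorem, a special case of van der Vaart (1998, Proposition 2.27). It states that if, for each $n$, the vectors $Y_{n1},\dots,Y_{nn}$ in $\mathbb R^d$ are independent and centered with covariances summing to $I$, and $\sum_j\mathrm E\|Y_{nj}\|^4\to0$, then $\sum_jY_{nj}\to N(0,I)$ in distribution.

Take $Y_{nj}=-(nV)^{-1/2}\Sigma^{-1}a_j$, whose sum is $(V/n)^{-1/2}\xi$. We have

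$$\sum_j\mathrm E\|Y_{nj}\|^4\le\frac{M^4}{\lambda^4n\tau^2}\to0,\qquad \mathrm E\|(V/n)^{-1/2}r\|\le\frac C{\sqrt{n\tau}}\to0,$$

where the second limit holds because $(n\tau)^2\ge n\tau^2$. Slutsky's lemma now gives (3). ∎

## Appendix B. Proving Theorem 2

By (A.2), the matrix $\Delta\Delta^\top-\xi\xi^\top=r\Delta^\top+\xi r^\top$ has norm at most $CW^3$. Its expectation is $\mathrm{MSE}(\hat\theta_n)-\mathrm{AMSE}(\hat\theta_n)$, so (A.1) gives (4). ∎

## Appendix C. Proving Theorem 3

We first bound $\hat\Omega-\Omega$. Let $b_j=\nabla f_j(\hat\theta_n)$. Assumption C gives $\|b_j-a_j\|\le L_j\|\Delta\|\le RL_j$, so

$$\|b_jb_j^\top-a_ja_j^\top\|_2\le K_j\|\Delta\|,\qquad K_j=L_j(2\|a_j\|+RL_j).$$

By Assumption D, $\mathrm EK_j^2\le C$. The Cauchy–Schwarz inequality, Eqn. (2) and Lemma 2 with $p=2$ yield

$$\mathrm E\|\hat\Omega-\Omega\|_2\le\big(\mathrm EK_1^2\;\mathrm E\|\Delta\|^2\big)^{1/2}+\mathrm E\Big\|\frac1n\sum_ja_ja_j^\top-\Omega\Big\|\le Cn^{-1/2}. \tag{A.3}$$

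Next, put $\Gamma=\hat\Sigma^{-1}-\Sigma^{-1}=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}$ on $\mathcal E_F$. There

$$n\,\mathrm{mse}(\hat\theta_n)-V=\hat\Sigma^{-1}(\hat\Omega-\Omega)\hat\Sigma^{-1}+\Gamma\,\Omega\,\hat\Sigma^{-1}+\Sigma^{-1}\Omega\,\Gamma .$$

The matrices $\hat\Sigma^{-1}$, $\Sigma^{-1}$ and $\Omega$ have norm at most $C$, and $\|\Gamma\|_2\le CW$ by Lemma 1. By (A.1) and (A.3),

$$\mathrm E\big[\|\mathrm{mse}(\hat\theta_n)-V/n\|_2\,\mathbf 1_{\mathcal E_F}\big]\le Cn^{-3/2}. \tag{A.4}$$

It remains to bound $\Pr(\mathcal E_F^c)$. Let $\varepsilon=c\lambda/(4M)$, and let $T\subset\Theta$ be an $\varepsilon$-net of $\Theta$ with at most $(1+2R/\varepsilon)^d$ points. The function $G=\nabla^2F_S-\nabla^2F_U$ is Lipschitz with constant $\bar L+\ell\le2M+|\bar L-\ell|$. Hence

$$\sup_{\theta\in\Theta}\|G(\theta)\|_2\le\frac{c\lambda}2+W',\qquad W'=\varepsilon|\bar L-\ell|+\sum_{\theta\in T}\|G(\theta)\|_2 .$$

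Since $\|\nabla^2f_j(\theta)\|_2\le\|\nabla^2f_j(\hat\theta_N)\|_2+RL_j$, Assumption D and Lemma 2 give $\mathrm E(W')^4\le Cn^{-2}$. By Markov's inequality, $\Pr(\mathcal E_F^c)\le\Pr(W'>c\lambda/2)\le Cn^{-2}$.

Thus $\Pr(\mathcal E_F)\ge1/2$ once $n$ exceeds a constant. Dividing (A.4) by this probability and applying Theorem 2 proves (5). ∎

## Appendix D. Lemmas

**Lemma 1.** *Under Assumptions A–D, with $g$ and $W$ as defined in Appendix A, every subsample satisfies*

$$\|\Delta\|\le CW,\qquad\|\hat\Sigma-\Sigma\|_2\le CW,\qquad\|\Delta+\Sigma^{-1}g\|\le CW^2 .$$

*Proof.* Let $v=\nabla F_S(\hat\theta_n)$ and $H_t=\nabla^2F_S(\hat\theta_N+t\Delta)$ for $0\le t\le1$. The Hessian of $F_S$ is Lipschitz with constant $\bar L\le M+|\bar L-\ell|$, and $\|\Delta\|\le R$. Therefore

$$v=g+\int_0^1H_t\Delta\,dt,\qquad\|H_t-\Sigma\|_2\le W+Mt\|\Delta\|. \tag{A.5}$$

The second relation gives $H_t\succeq(\lambda-MRt-W)I$, and convexity of $F_S$ gives $H_t\succeq0$. Together they imply $H_t\succeq\big((\lambda-MRt)_+-W\big)I$. Put

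$$\mu=\int_0^1(\lambda-MRt)_+\,dt>0 .$$

The first relation in (A.5) then yields

$$v^\top\Delta\ge-W\|\Delta\|+(\mu-W)\|\Delta\|^2\ge\mu\|\Delta\|^2-(1+R)W\|\Delta\| .$$

Since $\hat\theta_n$ minimizes $F_S$ over the convex set $\Theta$, we have $v^\top(\theta-\hat\theta_n)\ge0$ for all $\theta\in\Theta$. Minimizing this over $\theta\in B(\hat\theta_N,\rho)$ gives $v^\top\Delta\le-\rho\|v\|$. The two bounds on $v^\top\Delta$ combine into inequality (1):

$$\mu\|\Delta\|^2+\rho\|v\|\le(1+R)W\|\Delta\| .$$

Keeping the first term on the left gives $\|\Delta\|\le(1+R)W/\mu$. Keeping the second then gives $\|v\|\le CW^2$. (This is the only use of $\rho$, and it is not needed when $v=0$.)

By (A.5), $\|H_t-\Sigma\|_2\le CW$ for all $t$, and in particular for $H_1=\hat\Sigma$. Finally,

$$\Delta+\Sigma^{-1}g=\Sigma^{-1}\Big(v-\int_0^1(H_t-\Sigma)\Delta\,dt\Big),$$

which has norm at most $CW^2$. ∎

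**Lemma 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. random vectors or matrices with average $\bar Y$. For $p\in\{2,4\}$,*

$$\mathrm E\|\bar Y-\mathrm EY_1\|^p\le48\,n^{-p/2}\,\mathrm E\|Y_1\|^p .$$

*Proof.* Let $X_j=Y_j-\mathrm EY_j$. For $p=2$, independence gives $\mathrm E\|\sum_jX_j\|^2=n\,\mathrm E\|X_1\|^2\le n\,\mathrm E\|Y_1\|^2$. For $p=4$, expand

$$\mathrm E\Big\|\sum_jX_j\Big\|^4=\sum_{i,j,k,l}\mathrm E\big[\langle X_i,X_j\rangle\langle X_k,X_l\rangle\big].$$

A term vanishes if some index occurs in it exactly once, which leaves at most $3n^2$ terms. By Hölder's inequality each is at most $\mathrm E\|X_1\|^4\le16\,\mathrm E\|Y_1\|^4$. Dividing by $n^p$ gives the claim in both cases. ∎
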